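# Sampling Hidden Objects on Road Networks

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

If a store locator ranks by driving distance, can its stores still be counted with a few queries? We study $n$ objects hidden in a known undirected network with $N$ vertices, given an oracle that returns the location of the nearest object. We assume a bound $\chi$ on the normalized second moment of the standard Voronoi estimator. For planar networks, we give an unbiased estimator that, with probability $3/4$, attains relative error $\epsilon$ using $O(\chi\epsilon^{-2}\log N)$ calls. It never computes a Voronoi cell, and for $\chi\ge5$ and $\epsilon\le1/10$ it is optimal up to the factor $\log N$.

Beyond the plane, the cost is tied to the order $h$ of the largest clique minor. For $\chi=2$, $\epsilon=1/50$, and every connected graph with large $h$, the worst-case cost over edge lengths and sampling weights lies between $2^{\Omega(\sqrt{\log h})}$ and $O(h\sqrt{\log h}\,\log N)$. It is $h^{\Omega(1)}$ for some graphs of size quasi-polynomial in $h$.

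**General Terms.** Algorithms, Theory

**Keywords.** Sampling, Road networks, Nearest-neighbors, Size estimation, Graph minors

## 1. INTRODUCTION

A courier would like to know how many depots a rival operates, and the rival's website names the depot with the shortest drive to any address. A health agency wants to count the clinics behind a finder that ranks by travel time. In both cases the road map is public, the list of objects is private, and "nearest" is measured along the roads.

Dalvi, Kumar, Machanavajjhala, and Rastogi [6] treated such problems for straight-line distance. They query a random point, trace the Voronoi cell of the returned object, and weight the object by the inverse of the cell's area. Their method draws on two properties of the Euclidean plane. Cells are convex polygons, so they can be traced. The partition is planar, so the average cell has few sides. A road network loses the first property and largely keeps the second. We ask whether planarity alone is enough, and whether something like it is necessary.

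There are two obstacles. First, a network cell cannot be traced cheaply. If the center of a star is an object, then confirming that its cell is the whole star takes one call per leaf. Second, the average number of sides refers to a uniformly chosen cell, whereas a random query favors large cells. If every vertex of the star is an object and the center has half of the sampling weight, then half of all samples land in a cell with $n-1$ neighbors.

### 1.1 Main contributions

We show that planarity is enough. Let $\chi n^2$ bound the second moment of the size estimator of [6]. If cell weights were free, Chebyshev's inequality would give relative error $\epsilon$ after $O(\chi/\epsilon^2)$ samples. Given $\chi$, we obtain the same accuracy, without bias, from $O(\chi\epsilon^{-2}\log N)$ calls in total (Theorem 10). This holds for arbitrary positive edge lengths and sampling weights, and the map may have up to $n$ overpasses. Only the logarithm could be improved (Theorem 13).

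The idea is to scatter random points on the network and ask only whether one of them lies in the sampled cell. We examine them in the order of a walk around the object's shortest-path tree. In this order, a side of a cell is paid for only by samples that start close to it, which cancels the bias toward large cells.

We then show that some structure is necessary. Let $h$ be the *Hadwiger number* of the network, the order of its largest clique minor. For constant $\chi$ and $\epsilon$, $O(h\sqrt{\log h}\,\log N)$ calls suffice (Theorem 11). Conversely, for $\chi=2$ and $\epsilon=1/50$, *every* connected graph with large $h$ has edge lengths and sampling weights that force $2^{\Omega(\sqrt{\log h})}$ calls. Some graphs with $\log N=O(\log^2h)$ force $h^{\Omega(1)}$ calls (Theorem 17). In particular, no polylogarithmic bound holds in general metric spaces, even when all cells have the same weight up to a factor of two.

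Our results are analytical and count only oracle calls.

### 1.2 Related work

The closest successor of [6] is the work of Liu et al. [11]. They compute Euclidean cells exactly, handle interfaces that conceal locations, and give an unbiased Monte Carlo variant that works with a polygon enclosing the cell. Our procedure WAIT is a network version of this last idea. Wang, He, and Liu [14] estimate similar statistics through map APIs. These methods use the coordinates of the plane. Capture-recapture applies in any metric, but needs about $\sqrt n$ calls to see a repeated answer when the cells have equal weight.

Black and So [1] determine the cost of recovering all the objects in a normed space, and they list recovery in graphs as an open direction. Network Voronoi diagrams of *known* objects are well studied [7, 8]. Lemma 7 is a form of their familiar linear complexity in planar graphs; see, e.g., [3]. We know of no earlier query bounds specific to counting hidden objects under network distance.

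Several of our tools have precedents. Bressan et al. [2] recover clusters by finding a boundary edge through binary search on a shortest path and then discarding what lies behind it. Stopping an exploration at random, so that large components are cheap, goes back to Chazelle, Rubinfeld, and Trevisan [5]. Searching around a circle for the first competitor recalls leader election on a ring [4].

## 2. AGGREGATE ESTIMATION ON NETWORKS

### 2.1 Problem definition

Let $G=(V,E)$ be a connected undirected graph with $N\ge2$ vertices and positive edge lengths. Let $\rho$ be a probability distribution on $V$, such as the uniform distribution or the population. Both are known. A set $D\subseteq V$ of $n\ge1$ objects is hidden.

We say that $e$ *beats* $d$ at $y$ if $e$ is closer to $y$ in shortest-path distance, with ties broken by a fixed, known order on $V$. The oracle $\Gamma(y)$ returns the object that beats all others at $y$.

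DEFINITION 1 (CELLS AND SKEW). *The* cell *of $d\in D$ is $\mathrm{vor}(d)=\{y:\Gamma(y)=d\}$, and its* weight *is $v(d)=\rho(\mathrm{vor}(d))$. Two objects are* neighbors *if an edge joins their cells, and $\deg(d)$ is the number of neighbors of $d$. The* skew *of $D$ is*
$$\chi(D)=\frac1{n^2}\sum_{d\in D}\frac1{v(d)}.$$

By Cauchy–Schwarz, $\chi(D)\ge1$. The size estimator of [6] is $1/v(\Gamma(x))$ with $x\sim\rho$, and its second moment is $\chi(D)n^2$.

PROBLEM 2. *Given $\epsilon\in(0,1/2]$, a finite bound $\chi\ge\chi(D)$, and a function $f$ with values in $[-1,1]$ that can be evaluated on returned objects, estimate $f(D)=\sum_{d\in D}f(d)$ to within $\epsilon n$.*

*Counting* is the case $f=1$. An algorithm *solves the problem with $\tau$ calls* if, for every $D$ of skew at most $\chi$, with probability at least $3/4$ it makes at most $\tau$ calls and meets the error bound.

### 2.2 Approach

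Suppose we have two randomized black boxes.

- PROBE$(t)$, for $t>0$, returns each object $d$ with probability $v(d)e^{-tv(d)}$, and otherwise returns nothing.
- WAIT$(d)$ returns a geometric variable with success probability $v(d)$. Its mean is $1/v(d)$ and its second moment is at most $2/v(d)^2$.

WAIT alone would give an unbiased estimator, but we can afford it only on small cells. Algorithm 1 uses a scale $m$, ideally close to $n$, to separate the two regimes. Cells much heavier than $1/m$ are counted mainly by $Z_1$, and much lighter ones mainly by $Z_2$.

**Algorithm 1** NETWORKSUM$(m)$

1. Draw $t\in(0,m)$ with density $q(t)=\frac32t^{1/2}m^{-3/2}$.
2. If PROBE$(t)$ returns $d$, set $Z_1=f(d)/q(t)$. Otherwise set $Z_1=0$.
3. If PROBE$(m)$ returns $d'$, set $Z_2=f(d')\cdot\text{WAIT}(d')$. Otherwise set $Z_2=0$.
4. Return $Z=Z_1+Z_2$.

LEMMA 3. *For every $m>0$, $E[Z]=f(D)$.*

PROOF. We have
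$$E[Z_1]=\sum_df(d)\int_0^mv(d)e^{-tv(d)}\,dt=\sum_df(d)\bigl(1-e^{-mv(d)}\bigr)$$
and $E[Z_2]=\sum_df(d)e^{-mv(d)}$. □

LEMMA 4. *If $m\le3n$, then $\mathrm{Var}[Z]\le9\chi n^2$.*

PROOF. The two terms are independent, and $E[Z_2^2]\le\sum_d2/v(d)\le2\chi n^2$. Using $\int_0^\infty e^{-tv}t^{-1/2}dt=\sqrt{\pi/v}$ and $\sum_d\sqrt{v(d)}\le\sqrt n$, we get
$$E[Z_1^2]\le\sum_d\int_0^m\frac{v(d)e^{-tv(d)}}{q(t)}\,dt\le\frac{2\sqrt\pi}3\,m^{3/2}\sqrt n\le7n^2.\qquad\square$$

It remains to build the black boxes and to choose $m$.

## 3. VORONOI CELL PROBING

### 3.1 Techniques from literature

This subsection applies to every network. For each object $d$, fix a shortest-path tree $T_d$ that is rooted at $d$ and spans $G$. Computing it requires no oracle calls. The following fact is standard.

LEMMA 5. *If $z$ lies on the path of $T_d$ from $d$ to $y$, and $e$ beats $d$ at $z$, then $e$ beats $d$ at $y$. Hence $\mathrm{vor}(d)$ is a subtree of $T_d$ containing $d$.*

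PROOF. We have
$$\mathrm{dist}(y,e)\le\mathrm{dist}(y,z)+\mathrm{dist}(z,e)\le\mathrm{dist}(y,z)+\mathrm{dist}(z,d)=\mathrm{dist}(y,d).$$
Equality throughout requires a tie at $z$. In that case $e$ precedes $d$ and also wins the tie at $y$. □

For $y\notin\mathrm{vor}(d)$, let $z$ be the first vertex outside $\mathrm{vor}(d)$ on the tree path from $d$ to $y$, and put $\mathrm{exit}_d(y)=\Gamma(z)$. This object is a neighbor of $d$, and it beats $d$ at $y$. Since the cell meets the path in a prefix, binary search finds the exit with $O(\log N)$ calls, as in [2].

**Algorithm 2** SCAN$(d;y_1,y_2,\ldots)$

1. Set $A=\emptyset$.
2. For $j=1,2,\ldots$ in turn:
   - If some $e\in A$ beats $d$ at $y_j$, skip $y_j$ without a call.
   - Otherwise, if $\Gamma(y_j)=d$, return $j$.
   - Otherwise, record a *miss* and add $\mathrm{exit}_d(y_j)$ to $A$.
3. If the list ends, return EMPTY.

LEMMA 6. *SCAN returns the index of the first item in $\mathrm{vor}(d)$, if there is one. Its misses have distinct exits, so their number $\mu$ is at most $\deg(d)$. It makes $O((1+\mu)\log N)$ calls.*

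PROOF. A skipped item is outside the cell. An item whose exit is already in $A$ is skipped. Calls are made only for misses and for the returned item. □

Running SCAN on independent draws from $\rho$ implements WAIT. As the star in Section 1 shows, however, the bound $\deg(d)$ can be of order $n$ for a typical sample.

### 3.2 Our algorithm

Call the network *nearly planar* if it comes with a drawing, without crossings, on an orientable surface of genus $g\le n$. Planar networks qualify. So do maps with at most $n$ overpasses, since each crossing can be removed by adding a handle. This subsection assumes a nearly planar network.

Traverse $T_d$ depth first. At each vertex, take the incident edges in clockwise order, starting after the edge to the parent (anywhere at the root). Lay out the vertices, in order of first visit, around a circle of circumference one, giving $y$ an arc of length $\rho(y)$. We call this the *circle of $d$*, and we identify each of its points with the vertex owning it. The cell of $d$ occupies an unknown subset $K_d$ of length $v(d)$.

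Now read the vertices outside $\mathrm{vor}(d)$ in cyclic order. Whenever one has a different exit from the preceding one, place a *breakpoint* at the start of its arc. Although $K_d$ may have very many pieces, there are few breakpoints.

LEMMA 7. *The circles of all the objects have at most $18n$ breakpoints in total. Moreover, $\sum_d\deg(d)\le19n$.*

PROOF. Assume $n\ge2$, since otherwise both counts are zero. Contract each cell along its subtree from Lemma 5, delete loops, and keep parallel edges. This gives a connected multigraph on $D$, drawn on the same surface. The clockwise order at $d$ is the order in which the traversal of $T_d$ meets the edges leaving $\mathrm{vor}(d)$, seen from their ends in the cell. Let $c(d)$ count the cyclically consecutive pairs of these edges that lead to different objects. Then $\deg(d)\le c(d)+1$.

The vertices outside $\mathrm{vor}(d)$ form disjoint subtrees of $T_d$, each hanging from one of these edges. Each subtree is contiguous on the circle, and the exit of all its vertices is the object to which its edge leads. Passing to a subsequence of a cyclic sequence cannot increase the number of changes. So the circle of $d$ has at most $c(d)$ breakpoints.

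Let the multigraph have $E'$ edges and $F$ facial walks. Euler's formula gives $n-E'+F\ge2-2g$; see [12]. Each consecutive pair of edges is a corner of exactly one facial walk, and a walk $\omega$ has $|\omega|$ corners. There are no loops, so $|\omega|\ge2$. A walk of length two alternates between two objects and contributes nothing to any $c(d)$. Therefore
$$\sum_dc(d)\le\sum_{|\omega|\ge3}|\omega|\le3\sum_\omega(|\omega|-2)=6(E'-F)\le6n+12g\le18n.\qquad\square$$

**Algorithm 3** PROBE$(t)$

1. Draw $x\sim\rho$ and set $d=\Gamma(x)$.
2. Choose a uniform point $a$ in the arc of $x$ on the circle of $d$.
3. Draw a Poisson process of rate $t$ on this circle, and list its points clockwise from $a$.
4. Run SCAN for $d$ on this list. Return $d$ if the result is EMPTY, and nothing otherwise.

LEMMA 8. *PROBE$(t)$ returns $d$ with probability $v(d)e^{-tv(d)}$. Its expected number of misses is at most $1+18n/t$.*

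PROOF. Step 1 selects $d$ with probability $v(d)$, and the Poisson process avoids $K_d$ with probability $e^{-tv(d)}$.

Consecutive misses have different exits, so a breakpoint lies between them. Call a breakpoint $b$ *reached* if no Poisson point lies in $K_d\cap[a,b]$, where $[a,b]$ is the clockwise arc. The number of misses is at most one plus the number of reached breakpoints.

Fix $d$ and a breakpoint $b$ on its circle. On the event that $d$ is selected, $a$ has density one on $K_d$. As $a$ moves backward from $b$ through $K_d$, the length $|K_d\cap[a,b]|$ grows at unit speed from $0$ to $v(d)$. Hence the probability that $d$ is selected and $b$ is reached equals
$$\int_{K_d}e^{-t|K_d\cap[a,b]|}\,da=\int_0^{v(d)}e^{-tu}\,du\le\frac1t.$$
This bound does not depend on the weight of the cell. Summing it over the breakpoints of Lemma 7 completes the proof. □

### 3.3 Choosing the scale

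To find $m$ we use a cruder estimator, which gives up on cells with many neighbors.

LEMMA 9. *In any network, suppose we know $\sigma\ge1$ with $\sum_d\deg(d)\le\sigma n$. Then $O(\sigma\chi\epsilon^{-3}\log N)$ calls estimate $f(D)$ to within $\epsilon n$ with probability at least $0.95$.*

PROOF. Draw $x\sim\rho$, set $d=\Gamma(x)$, and let $Y=f(d)\cdot\text{WAIT}(d)$. If the scan has more than $2\sigma/\epsilon$ misses, stop it and set $Y=0$ instead. This costs $O(\sigma\epsilon^{-1}\log N)$ calls.

An object with $\deg(d)\le2\sigma/\epsilon$ is never stopped and contributes exactly $f(d)$ to $E[Y]$. At most $\epsilon n/2$ objects remain, and each contributes a value between $0$ and $f(d)$. So the bias is at most $\epsilon n/2$. Also $E[Y^2]\le2\chi n^2$. By Chebyshev's inequality, the average of $\lceil160\chi/\epsilon^2\rceil$ copies is within $\epsilon n/2$ of its mean with probability at least $0.95$. □

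THEOREM 10. *On nearly planar networks, an unbiased estimator solves Problem 2 with $O(\chi\epsilon^{-2}\log N)$ calls.*

PROOF. Apply Lemma 9 with $f=1$, $\sigma=19$, and accuracy $1/2$, at a cost of $O(\chi\log N)$ calls. Call the result $\hat n$ and set $m=\max(1,2\hat n)$. Return the average of $\lceil180\chi/\epsilon^2\rceil$ independent runs of NETWORKSUM$(m)$. By Lemma 3, this is unbiased whatever $m$ is.

With probability at least $0.95$ we have $n\le m\le3n$; condition on such an $m$. By Lemma 4, the error exceeds $\epsilon n$ with probability at most $0.05$. By Lemmas 6–8 and the inequality $ve^{-mv}\le1/m$, the expected number of misses in one run is at most
$$\int_0^m\Bigl(1+\frac{18n}t\Bigr)q(t)\,dt+\Bigl(1+\frac{18n}m\Bigr)+\sum_dv(d)e^{-mv(d)}\deg(d)\le2+\frac{(54+18+19)n}m=O(1).$$
So a run makes $O(\log N)$ calls in expectation. By Markov's inequality, the total is $O(\chi\epsilon^{-2}\log N)$ except with probability $0.05$. The three failure probabilities add up to less than $1/4$. □

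## 4. EXTENSIONS

We first drop the drawing. We then return to nearly planar networks and sample objects almost uniformly.

### 4.1 Arbitrary networks

THEOREM 11. *On a network of Hadwiger number $h$, Problem 2 can be solved with $O(h\sqrt{\log h}\,\chi\epsilon^{-3}\log N)$ calls.*

PROOF. The cells are connected, so the graph of neighboring objects is a minor of $G$ and has no $K_{h+1}$ minor. Every such graph has average degree $O(h\sqrt{\log h})$ [9, 13]. Apply Lemma 9. □

### 4.2 Uniform sampling

THEOREM 12. *On a nearly planar network, given $\chi\ge\chi(D)$, $m\in[n,3n]$, and $\epsilon\in(0,1/2]$, one can draw an object whose law is within total variation distance $\epsilon$ of uniform, using $O((\chi/\epsilon+\log n)\log N)$ expected calls.*

PROOF. Let $T=\chi m/\epsilon$. Repeat PROBE$(t)$, with a fresh uniform $t\in(0,T)$ each time, until it returns an object. One trial returns $d$ with probability $(1-e^{-Tv(d)})/T$. Moreover,
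$$\sum_de^{-Tv(d)}\le\sum_d\frac1{Tv(d)}\le\epsilon n.$$
The final output equals $d$ with probability at least $(1-e^{-Tv(d)})/n$, which gives the distance bound.

The expected number of trials is at most $2T/n$. A trial never has more than $n$ misses. Using this for $t\le1$ and Lemma 8 for $t>1$, its expected number of misses is at most $1+18n(1+\ln T)/T$. By Wald's identity the expected cost is $O((T/n+\log T)\log N)$, which is the stated bound. □

## 5. LOWER BOUNDS

### 5.1 Dependence on skew and accuracy

The first bound is a standard reduction from estimating the bias of a coin.

THEOREM 13. *For $\chi\ge5$ and $\epsilon\le1/10$, there is a tree, with unit lengths and uniform $\rho$, on which counting requires $\Omega(\chi/\epsilon^2)$ calls.*

PROOF. Let $b=\lfloor\chi\rfloor-1$. Take a large number $p$ of stars with $b$ leaves each, and join their centers in a path. Every center is an object. Independently for each star, with probability $\theta$, all its leaves are objects too. Every cell has weight at least $1/(p(b+1))$ and $n\ge p$, so the skew is at most $\chi$.

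For $\theta=1/b$ and $\theta=(1+10\epsilon)/b$, the ratio $n/p$ converges in probability to $2$ and $2+10\epsilon$, respectively. So for large $p$, counting distinguishes the two cases with constant advantage. Each answer depends on the coin of a single star, and the Kullback–Leibler divergence between the two coins is $O(\epsilon^2/b)$. The chain rule and Pinsker's inequality give the bound. □

### 5.2 A network that hides its cells

We build two random hidden sets. In the first, each cell contains one vertex of positive weight. In the second, many cells contain two, but the second vertex is hard to find from the first.

**The network.** Let $k$ be a large multiple of four, and put
$$L=2^{k/4},\qquad M=4^k=L^8,\qquad Q=LM=L^9.$$
Choose a set $W\subseteq\{1,\ldots,32\}^k$ of $L$ words, any two of which agree in at most $k/4$ positions. A greedy choice works, since each word rules out at most $2^k32^{3k/4}=32^k/L$ words.

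The graph $G_0$ has three kinds of vertices:

- $Q$ *clients*, the pairs $(\ell,y)\in W\times\mathbb Z_M$;
- *sites*, the $k\times32$ matrices $u$ over $\mathbb Z_M$;
- one *hub*.

Write $u[\ell]=\sum_{j=1}^ku_{j,\ell_j}$. Each site $u$ is joined to the $L$ clients $(\ell,u[\ell])$ by edges of length $1$, and to the hub by an edge of length $1/2$. The distribution $\rho$ is uniform on the clients and the hub. There are at most $2^{65k^2}$ vertices.

**Blocks.** Fix a *type* $r\in\{1,2\}$. A random *block* is a triple $(I,u,\delta)$. Here $I$ is a uniform $r$-subset of $W$, and $u$ is an independent uniform site. The matrix $\delta$ has independent uniform entries in the positions $(j,i_j)$, for $i\in I$ and $j\le k$, and zeros elsewhere. Given $I$, we condition $\delta$ on the following event: for each $i\in I$, the $2^k$ subset sums of $\delta_{1,i_1},\ldots,\delta_{k,i_k}$ are distinct. This event has probability at least $1-2\cdot3^k/M\ge1/2$.

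The sites of the block are the $L^4$ matrices
$$u^z=u+\mathrm{diag}(z)\,\delta,\qquad z\in\{0,1\}^k.$$
The block *touches* these sites and all clients adjacent to them. A touched client is *light* if its word is in $I$, and *heavy* otherwise.

Each word in $I$ has $L^4$ light clients, each adjacent to exactly one site of the block. For $\ell\notin I$, the value $u^z[\ell]$ depends on at most $k/2$ bits of $z$, so this word has at most $L^2$ heavy clients. Thus almost all clients adjacent to any one site of the block are heavy, while almost all clients touched by the block are light.

**The hidden set.** Activate a Poisson number of independent random blocks, with mean $\lambda=Q/(rL^4)$. Since $u$ is uniform:

- A fixed client is light in a Poisson number of active blocks, with mean $\lambda(r/L)(L^4/M)=1$.
- It is heavy in at most $\lambda L^2/M\le1/L$ active blocks on average.
- A fixed site lies in $\lambda L^4/M^{32k}\le1/L$ active blocks on average.

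A client is *served* if exactly one active block touches it and it is light in that block. The adjacent site of that block is its *server*. Let $D$ consist of the hub, the unserved clients, and the servers.

The oracle then behaves as follows. An object returns itself, a served client returns its server, and a site that is not a server returns the hub. In every case, all other objects are farther away by at least $1/2$.

LEMMA 14. *Every cell has weight $1/(Q+1)$ or $2/(Q+1)$, and $\chi(D)\le2$. For type 1, $n=Q+1$. For type 2, $n\le0.95Q$ with probability $1-o(1)$ as $k\to\infty$.*

PROOF. A server lies in only one active block, since otherwise all its clients would be touched twice. So it serves at most $r$ clients. This gives the weights, and hence $\chi(D)\le(Q+1)/n\le2$. It also gives $n=Q+1-X$, where $X$ counts the servers with two clients. For type 1, $X=0$.

For type 2 we use two facts about a Poisson process $\Pi$ with intensity measure $\Lambda$ [10]. They are the Mecke formula and the Poincaré inequality:
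$$E\sum_{B\in\Pi}\phi(B,\Pi-B)=\int E\,\phi(B,\Pi)\,d\Lambda(B),$$
$$\mathrm{Var}[\psi(\Pi)]\le\int E\bigl[(\psi(\Pi+B)-\psi(\Pi))^2\bigr]\,d\Lambda(B).$$
A site of an active block serves two clients if no other active block touches its two light clients. So $E[X]\ge\lambda L^4e^{-2-2/L}\ge0.06Q$ for large $k$. Adding a block creates at most $L^4$ such servers and destroys at most one per touched client, so it changes $X$ by at most $3L^4$. Hence $\mathrm{Var}[X]\le9\lambda L^8=o(Q^2)$, and Chebyshev's inequality finishes the proof. □

Suppose a client $x$ is light in a block, with adjacent site $s$. We say that the block is *regular* at a vertex $w\notin\{x,s\}$ in two cases: $w$ is a client adjacent to $s$ and is heavy, or $w$ is untouched.

LEMMA 15. *Condition a random block on a fixed client $x$ being light, and fix a client or site $w\ne x$.*

1. *The site $s$ is uniform among the sites adjacent to $x$. It is equal or adjacent to $w$ with probability at most $1/L$.*
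2. *Given also $s$, with $s\ne w$, the block is regular at $w$ with probability at least $1-2/L$.*

*In particular, the block touches $w$ with probability at most $3/L$.*

PROOF. Let $x=(i,y)$ and $s=u^{z^*}$. For every $I\ni i$, every admissible $\delta$, and every $z$, the event $u^z[i]=y$ has probability $1/M$. Given this event, $u^z$ is a uniform site adjacent to $x$. These events are disjoint for different $z$. So $s$, $z^*$, and $(I,\delta)$ are independent, and $(I,\delta)$ has its original law conditioned on $i\in I$.

For a uniform site, the values at two different words are independent and uniform, because each sum contains an entry that the other omits. So $s$ is adjacent to a given client other than $x$ with probability at most $1/M$. It equals a given site with probability at most $1/M$ as well. This proves part 1.

For part 2, first let $w$ be a client adjacent to $s$. It is light only if its word is a second element of $I$, which has probability at most $1/(L-1)\le2/L$.

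Otherwise, fix $z\ne z^*$. If $w$ is a site, then $u^z=w$ prescribes $\delta_{j,i_j}$ in a row $j$ with $z_j\ne z_j^*$. If $w=(\ell,y')$ is a client, then $u^z$ is adjacent to it only if
$$\sum_j(z_j-z_j^*)\,\delta_{j,\ell_j}=y'-s[\ell]\ne0.$$
Before the conditioning on distinct subset sums, the left side is either identically zero or uniform. So either event has probability at most $2/M$ after that conditioning. A union bound over $z$ gives $2L^4/M\le2/L$. □

### 5.3 Dependence on the network

LEMMA 16. *For any algorithm making at most $\tau$ calls on $G_0$, the transcripts for the two types have total variation distance at most $14\tau^2/L$.*

PROOF. Fix the algorithm's randomness. We may assume that it never queries the hub, an earlier query, or a site already returned, since those answers are known.

Consider the following ideal game. At each query $w$, draw a fresh copy $\mathcal B_w$ of the Poisson process restricted to blocks that touch $w$. Answer as follows.

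- If $w$ is a site, return the hub.
- If $w$ is a client adjacent to a site returned earlier, return $w$.
- Otherwise, if $w$ is light in exactly one block of $\mathcal B_w$, return the adjacent site of that block, and call the block *exposed*.
- In the remaining case, return $w$.

A client not covered by the second rule returns a uniform adjacent site with probability $1/e$, and otherwise returns itself. So the ideal transcript has the same law for both types.

We define four bad events.

(a) Some $\mathcal B_w$ contains a block in which $w$ is not a light client.

(b) An unexposed block of some $\mathcal B_w$, in which $w$ is light, touches another query.

(c) A returned site is equal or adjacent to a query made before the one that returned it.

(d) An exposed block is not regular at some other query, different from its returned site.

Event (a) has probability at most $\tau/L$. By Lemma 15, event (c) has probability at most $\tau^2/L$. For the other two, condition on the returned sites and on the number of blocks in each $\mathcal B_w$ in which $w$ is light. This fixes all the queries. The unexposed blocks in (b) still have the law of Lemma 15, and each exposed block has that law given its returned site. At most $\tau$ blocks of these two kinds are drawn in expectation. So (b) and (d) have probabilities at most $3\tau^2/L$ and $2\tau^2/L$. The total is at most $7\tau^2/L$.

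Next we couple the game with a real instance. From each $\mathcal B_w$, activate the blocks that touch no earlier query. At the end, activate a fresh copy of the process restricted to blocks that touch no query. Each step samples the Poisson process on a new region, which is determined by earlier draws and is disjoint from the earlier regions. So the active blocks have the correct law.

Suppose no bad event occurs. Then no drawn block touches an earlier query, so all drawn blocks are active. We check each kind of query.

- A queried site is in no active block, so it returns the hub.
- A queried client adjacent to a previously returned site is heavy in that site's block, so it returns itself.
- Any other queried client $w$ is touched only by the blocks of $\mathcal B_w$, and it is light in all of them. It is served exactly when there is one such block.

Thus the real and ideal transcripts agree. Each type is therefore within distance $7\tau^2/L$ of the same ideal law. □

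THEOREM 17. *Let $\chi=2$ and $\epsilon=1/50$, and let $h$ be sufficiently large.*

1. *There is a network with Hadwiger number at most $h$ and $2^{O(\log^2h)}$ vertices, and a distribution $\rho$, for which counting requires $\Omega(h^{1/18})$ calls. The hard instances have $n=\Theta(h)$.*
2. *Every connected graph with Hadwiger number $h$ has edge lengths and a distribution $\rho$ for which counting requires $2^{\Omega(\sqrt{\log h})}$ calls.*

PROOF. By Lemma 14, a correct estimate on $G_0$ is at least $0.98Q$ for type 1. With probability $1-o(1)$, a correct estimate is at most $0.969Q$ for type 2. So counting distinguishes the types with advantage $1/2-o(1)$, and Lemma 16 forces $\Omega(\sqrt L)$ calls.

For part 1, the sites are pairwise nonadjacent, so at most one branch set of a clique minor avoids the clients and the hub. The Hadwiger number of $G_0$ is thus at most $Q+2$. Take the largest admissible $k$ with $Q+2\le h$. Then $Q=\Theta(h)$ and $\sqrt L=Q^{1/18}$.

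For part 2, take the largest admissible $k$ with $2^{65k^2}\le h$, so that $\sqrt L=2^{\Omega(\sqrt{\log h})}$. Since $G$ is connected, the branch sets of a clique minor can be extended to a partition of $V$. We obtain connected, pairwise adjacent parts, one for each vertex of $G_0$.

Give length $1/(10N)$ to the edges inside parts. Give an edge between two parts the length of the corresponding edge of $G_0$, or length $10$ if there is none. The diameter of $G_0$ is at most $3$, so each distance in $G$ exceeds the corresponding distance in $G_0$ by an amount in $[0,1/10]$.

Place $\rho$ and the objects on one fixed representative of each part. Nearest objects in $G_0$ win by a margin of $1/2$, so every vertex of a part gives the same answer as the corresponding vertex of $G_0$. The cell weights and the lower bound therefore carry over. □

## 6. CONCLUSIONS

We studied aggregate estimation when the nearest-neighbor oracle ranks objects by network distance. Convex cells turn out to be unnecessary. On nearly planar networks, after a rough count, each unbiased sample costs $O(\log N)$ expected calls and has variance $O(\chi n^2)$. On other networks, for $\chi=2$ and $\epsilon=1/50$, the worst-case cost and the Hadwiger number are quasi-polynomially related, up to a factor of $\log N$.

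Three questions remain open. We do not know whether the factor $\log N$ is needed on planar networks, or whether $\epsilon^{-3}$ can be replaced by $\epsilon^{-2}$ whenever a fixed minor is excluded. Our bounds also leave open whether, at constant skew and accuracy, $N^{o(1)}$ calls suffice in every metric space with $N$ points.
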